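# The Threshold for Statistically Lossless Compression of Private Local Randomizers

Claude

*Autonomous unpublished manuscript*

## Abstract

The reports of a locally differentially private (LDP) algorithm can be very long. Feldman and Talwar showed that a report can typically be replaced by the seed of a pseudo-random generator, at a loss that no efficient observer can detect. We ask when short private messages let the server regenerate the original reports in total variation distance.

We consider $n$ users with inputs from a domain of size $k$. Messages are anonymous, pure privacy parameters are constant, and there is no shared randomness. For RAPPOR we prove an all-or-nothing transition at $n=\Theta(k)$. If $\ln^3k\le n\le ck$, the output of every private scheme with $ck$-bit messages is almost perfectly distinguishable from RAPPOR on some dataset. If $n\ge Ck$, then $O(\log k)$ bits reproduce all $n$ reports on every dataset, with arbitrarily small constant error and increase in the privacy parameter. Every pure LDP randomizer can be compressed in this sense once $n\ge Ck\ln^4n$. For $\ln^3k\le n=o(k)$, efficient computationally lossless compression of RAPPOR is equivalent, in the non-uniform setting, to the existence of one-way functions.

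## 1 Introduction

In federated data analysis each user randomizes their own data before sending it to a server. A randomizer $R$ is $\varepsilon$-DP if changing its input changes the probability of any output by a factor of at most $e^\varepsilon$. The most accurate randomizers have long outputs. RAPPOR [EPK14] sends $k$ bits to describe one of $k$ values, and PrivUnit [BDFKR18] sends a full $d$-dimensional vector.

Feldman and Talwar [FT21] gave a general way to shorten such reports without shared randomness. The client uses rejection sampling to choose a seed for a pseudo-random generator, and the server expands it. If the densities of the randomizer are efficiently computable, every efficient analysis of the reports is preserved. They also compressed RAPPOR unconditionally using pairwise independence, with the narrower guarantee that the mean and variance of each count are preserved.

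This leaves open whether cryptography is needed to preserve *every* analysis. Counting outputs does not answer the question, because the server has random bits of its own. Moreover, when reports are anonymous the server need not expand each message separately. It may pool the messages and synthesize a new collection of reports.

### 1.1 Our contribution

We show that the answer depends on whether there are more users than domain elements. In our model all users run the same private-coin randomizer, and the server sees their messages in random order. On every dataset, the server must output something close in total variation to the shuffled original reports. All privacy parameters are constants.

**A threshold for RAPPOR (Theorem 4.7).** Fix an $\varepsilon$-DP version of RAPPOR, any $\varepsilon'>\varepsilon$ and any $\delta>0$. There are constants $c,C$ such that for large $k$:

- If $\ln^3k\le n\le ck$, every $\varepsilon'$-DP scheme with at most $ck$ bits per user has error at least $1-\delta$.
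- If $n\ge Ck$, some $\varepsilon'$-DP scheme with $O(\log k)$ bits per user has error at most $\delta$.

One might expect the cost to fall gradually, like $k/n$, as users share the work. It instead stays linear in $k$ and then drops to logarithmic within a constant-factor change in $n$. The lower bound allows unbounded computation and an arbitrarily large constant $\varepsilon'$. It also holds for PrivUnit, with $d$ in place of $k$ (Corollary 5.1).

**Cryptography is necessary below the threshold (Corollary 4.8).** For $\ln^3k\le n=o(k)$, RAPPOR has an efficient, computationally lossless compression to $o(k)$ bits if and only if one-way functions exist. Here algorithms are non-uniform and RAPPOR's bit probabilities are dyadic. So the assumption in [FT21] cannot be removed, even when the server decodes all messages jointly.

**Every randomizer is compressible slightly above the threshold (Theorem 3.8).** Every $\varepsilon$-DP randomizer on $[k]$ has an $\varepsilon'$-DP compression to $4\log_2k+O(1)$ bits. The error is at most $\delta$ whenever $n\ge Ck(\ln n\cdot\ln(2/\delta))^4$. By the lower bound, this number of users is optimal up to logarithmic factors. We do not claim an efficient decoder for arbitrary randomizers, and we have not optimized constants.

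The lower bound rests on a negative correlation. A RAPPOR report comes from a single value, so the bits of two popular values are slightly negatively correlated. A server that cannot identify the popular values can only create such correlation by aligning its output with the likelihood vectors of the messages it received. When $n\ll k$ and messages are short, genuine reports are nearly orthogonal to all of these vectors.

For the upper bounds, the client uses a fixed random table in place of the generator. The server converts the messages into one Gaussian observation of the data distribution. It then draws reports one at a time, each time removing from the observation the information it has just used. An extrapolation argument transfers the guarantee from i.i.d. data to every fixed dataset.

### 1.2 Related Work

The closest work is [FT21]. Other general compression schemes use shared randomness [BS15, BNS19, SCBKT22, LCOL24]. Without it, $O(\log k)$ bits suffice for accurate frequency estimation [ASZ19, FNNT22, Pan26], and logarithmic lower bounds are known [AS19]. Those results concern estimation error rather than the law of the reports.

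Bang and Lee [BL26] study exact simulation of a single RAPPOR report with several marked positions, mainly with shared randomness. Without it, they show that a 128-bit instance needs at least 124 bits at its original privacy level. Our lower bound allows joint decoding of up to $ck$ messages, any constant privacy level, and error close to 1.

Our error measure is Le Cam's deficiency [LeC64]. Gaussian approximation of experiments is classical [Nus96, Car02], and has been developed for shuffled reports over fixed alphabets [Shv26]. We need it when the sample size is only proportional to the dimension. Starting from an exact signed kernel and repairing its negative part is an idea used by Lou, Bresler and Pananjady [LBP24]. The bound on high-degree terms in Lemma 3.7 is the argument of Han and Niles-Weed [HN24]. Fixing a random table follows Newman [New91]. The sign constraint in our lower bound is related to the missing information principle [Lou82].

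## 2 Preliminaries

Let $\Delta$ be the set of distributions on $[k]$, and let $\mathbf 1$ be the all-ones vector. Randomizers have finite output sets, except in Section 5. We use replacement privacy: $R$ is $\varepsilon$-DP if $\Pr[R(x)=y]\le e^\varepsilon\Pr[R(x')=y]$ for all $x,x',y$. For $p\in\Delta$, $R_p$ is the law of $R(x)$ with $x\sim p$. For $S\in[k]^n$, $R(S)$ is the list of independent reports on $S$ in uniformly random order.

**Definition 2.1.** An *$\ell$-bit compression* of $R$ for $n$ users is a randomizer $R':[k]\to\{0,1\}^\ell$ together with a randomized decoder $\mathrm{Dec}$. It is $\varepsilon'$-DP if $R'$ is. Its *error* is
$$\max_{S\in[k]^n}\mathrm{TV}\big(\mathrm{Dec}(R'(S)),R(S)\big).$$

The letters $c,C$ denote positive constants that may change from line to line. They may depend on parameters declared fixed, but never on $n$ or $k$. A random vector is $K$-subgaussian if its inner product with every unit vector has subgaussian norm at most $K$.

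We use the inequalities of Hoeffding, Bernstein and McDiarmid, and two matrix bounds [Tro12, Ver18].

**(F1)** If $X_i$ are independent positive semidefinite $k\times k$ matrices with $\|X_i\|\le b$ and $\|\sum\mathbb EX_i\|\le M$, then for $s\le1$,
$$\Pr\Big[\big\|\textstyle\sum(X_i-\mathbb EX_i)\big\|>sM\Big]\le2k\,e^{-cs^2M/b}.$$

**(F2)** If $z_1,\dots,z_n\in\mathbb R^k$ are independent and $K$-subgaussian, and $|d_i|\le1$, then
$$\Pr\Big[\big\|\textstyle\sum d_i(z_iz_i^\top-\mathbb Ez_iz_i^\top)\big\|>sn\Big]\le2\cdot9^k\,e^{-cn\min(s^2/K^4,\,s/K^2)}.$$
This is Bernstein's inequality on a $1/4$-net of the sphere.

## 3 Local Table Randomizers

Throughout this section $\varepsilon'>\varepsilon>0$ are fixed. We first treat i.i.d. inputs.

### 3.1 The randomizer

Given a reference distribution $\rho$, define $a_y\in\mathbb R^k$ by $a_y(x)=\Pr[R(x)=y]/\rho(y)$, so that $\mathbb E_\rho a_y=\mathbf 1$. Call $R$ *$\kappa$-regular* if $a_y\in[1/\kappa,\kappa]^k$ and $\mathrm{Cov}_\rho(a_y)\succeq I/\kappa$.

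Let $\mathsf{Sign}_\alpha(x)$ output $k$ independent signs, where sign $x$ has mean $\alpha$ and the others are uniform.

**Lemma 3.1.** For every small enough $\gamma>0$ there is $\kappa$ with the following property. For every $\varepsilon$-DP $R$ there are a $\kappa$-regular $\varepsilon'$-DP $R^+$ and a randomized map that, for all $p$, turns $\lfloor(1-16\gamma)n\rfloor$ samples of $R^+_p$ into $n$ samples of $R_p$ with error $Ce^{-cn}$. If $R$ is RAPPOR, the vector $a_y-\mathbf 1$ of $R^+$ is $C$-subgaussian under its reference distribution.

*Proof.* Let $\rho$ be the law of $R(1)$, or for RAPPOR the law of a report with no marked bit. Then $a_y\in[e^{-\varepsilon},e^\varepsilon]^k$. Put $\lambda=16\gamma$, and let $R_1$ have densities $(a_y-3\lambda\mathbf 1)/(1-3\lambda)$. It is $\varepsilon'$-DP for small $\lambda$, and $R=(1-3\lambda)R_1+3\lambda\rho$.

The randomizer $R^+$ runs $R_1$ with probability $1-\lambda$, and otherwise runs $\mathsf{Sign}_\alpha$ with $\alpha=\tanh(\varepsilon/2)$. It reveals which one it ran. Relative to the corresponding mixture of $\rho$ and uniform signs, its covariance is at least $\lambda\alpha^2I$.

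The given samples contain about $(1-\lambda)^2n$ reports of $R_1$, and we need only $\mathrm{Bin}(n,1-3\lambda)$ of them. The remaining outputs are drawn from $\rho$. For RAPPOR, $a_y-\mathbf 1$ has independent, bounded, centered coordinates in each component of the mixture. ∎

Until the end of Section 3.3, $R$ is $\kappa$-regular and $\varepsilon'$-DP, with $\kappa$ and $\gamma\le1/50$ fixed.

Draw a table $y_1,\dots,y_N$ from $\rho$, and let $\hat\rho$ be its empirical distribution. The *table randomizer* $R'$ outputs $j\in[N]$ with probability $(1-\gamma)a_{y_j}(x)/N$, and $\bot$ otherwise. For $q\in\Delta$ define
$$F_q=\mathbb E_\rho\frac{a_ya_y^\top}{\langle a_y,q\rangle},\qquad\hat F_q=\mathbb E_{\hat\rho}\frac{a_ya_y^\top}{\langle a_y,q\rangle}.$$
Regularity gives $F_q\succeq(I+\mathbf 1\mathbf 1^\top)/\kappa^2$. Let $\Delta_N\subset\Delta$ be the grid of distributions whose entries are multiples of $1/N$.

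**Lemma 3.2.** If $N\ge Ck^4$, then with probability at least $3/4$ the table randomizer is well defined and $\varepsilon'$-DP, and $(1-\gamma)F_q\preceq\hat F_q\preceq(1+\gamma)F_q$ for all $q\in\Delta$.

*Proof.* Each entry of $\mathbb E_{\hat\rho}a_y$ or $\hat F_q$ is within $N^{-1/4}$ of its mean except with probability $2e^{-c\sqrt N}$. Take a union bound over the entries and the at most $(N+1)^k$ grid points. The entries are $C$-Lipschitz in $q$ for the $\ell_1$ norm. Hence $\|\hat F_q-F_q\|\le k(N^{-1/4}+Ck/N)\le\gamma/\kappa^2$ on all of $\Delta$.

Outputs $j\in[N]$ inherit their probability ratios from $R$. The output $\bot$ has probability $\gamma\pm N^{-1/4}$ on every input. ∎

We fix such a table. It is part of the protocol description, so no randomness is shared.

### 3.2 Exchanging reports and Gaussians

The likelihood of a report has the form $1+u$, where $u$ is linear in $p$. The likelihood of a Gaussian observation has the form $e^{uX-u^2T/2}$, where $T$ is its precision. The next lemma writes the first as an almost exact mixture of the second, with average precision close to 1.

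**Lemma 3.3.** Fix an integer $J\ge1$. For every large enough $L$ there are $\tau\le CL^3$, $\eta\in[c/L,\gamma/2]$, a function $g$, and a distribution $\mu$ on pairs $(X,T)$ with $|X|\le T\in\{1,\tau\}$, such that for $\xi\sim N(0,\tau)$:

1. $X+N(0,\tau-T)$ has density $1+x/\tau-g(x)$ relative to $N(0,\tau)$.
2. $\mathbb E[g(\xi)\xi^j]=0$ for $0\le j<J$.
3. $\|g(\xi+\tau u)\|_2\le6+|u|$ for all $u$, and $\|g(\xi+\tau u)\|_2\le e^{-L}$ for $|u|\le\eta$.
4. $\mathbb E_\mu[Te^{uX-u^2T/2}]\le1+\gamma$ for $|u|\le\eta$.

Write $\bar g(u)=\mathbb Eg(\xi+\tau u)$. Integrating $e^{ux-u^2\tau/2}$ in item 1 gives
$$\mathbb E_\mu e^{uX-u^2T/2}=1+u-\bar g(u).\tag{1}$$

*Proof.* Let $r=\gamma/(C_1L)$ for a large absolute constant $C_1$. Put $\tau=64L/r^2$, $\eta=r/2$, $\zeta=4r^3$ and $s=x/\tau$. Let $\varrho(x)$ be the density of $N(1,\tau-1)$ relative to $N(0,\tau)$. Then
$$\ln\varrho=\tfrac12\ln\tfrac{\tau}{\tau-1}-\tfrac1{2(\tau-1)}+\tfrac{\tau}{\tau-1}\big(s-\tfrac{s^2}2\big)\le\tfrac{\tau}{\tau-1}\big(s-\tfrac{s^2}2\big).$$
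So $\varrho\le e$ everywhere, and $\ln\varrho\le\ln(1+s)+2r^3$ for $|s|\le r$. Hence $f=1+s-(1-\zeta)\varrho$ satisfies $|f|\le4+|s|$ everywhere and $f\ge r^3$ for $|s|\le r$.

Let $f_0=f\cdot1\{|s|>r\}$. If $|u|\le\eta$ and $s\sim N(u,1/\tau)$, then $\Pr[|s|>r]\le2e^{-8L}$. Cauchy–Schwarz gives $\|f_0(\xi+\tau u)\|_2\le Ce^{-2L}$.

Let $h$ be a polynomial of degree less than $J$, multiplied by $1\{|x|\le\sqrt\tau\}$, chosen so that $g=f_0-h$ satisfies item 2. In the variable $x/\sqrt\tau$ this is a linear system whose Gram matrix is invertible and depends only on $J$. Thus $\|h\|_\infty\le Ce^{-2L}\le r^3$, and item 3 follows.

The function $f-g$ is nonnegative, is supported on $|s|\le r$, and has Gaussian mean $\zeta$. Let $\mu$ put mass $1-\zeta$ on $(1,1)$. On $T=\tau$, let $X$ have density $f-g$ relative to $N(0,\tau)$. This gives item 1.

By (1), for $|u|\le\eta$ the part $T=\tau$ contributes
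$$1+u-\bar g(u)-(1-\zeta)e^{u-u^2/2}=O(r^3)$$
to $\mathbb E_\mu e^{uX-u^2T/2}$. So the expectation in item 4 is at most $e^\eta+O(\tau r^3)=1+O(\gamma/C_1)$. ∎

We now lift item 1 to $\mathbb R^k$. Let $\Sigma\succ\tau vv^\top$, let $\xi'\sim N(0,\Sigma-\tau vv^\top)$ be independent of $\xi$, and put $G_v(z)=\mathbb E[g(\xi)\mid\xi v+\xi'=z]$. Write $\varphi_\Sigma$ for the density of $N(0,\Sigma)$. Mapping $x$ to $xv+\xi'$ in item 1 gives
$$\mathbb E_\mu\,\varphi_{\Sigma-Tvv^\top}(z-Xv)=\varphi_\Sigma(z)\big(1+v^\top\Sigma^{-1}z-G_v(z)\big).\tag{2}$$
For a random vector $v$, a fixed $\theta\in\mathbb R^k$ and $u=\langle v,\theta\rangle$, define the residual
$$\mathrm{res}(v,\theta,\Sigma)=\mathbb E_v|\bar g(u)|+\mathbb E_{z\sim N(\Sigma\theta,\Sigma)}\big|\mathbb E_vG_v(z)\big|.$$

**Lemma 3.4.** Suppose that $|u|\le\kappa^2$ and $\Sigma\succ\tau vv^\top$ always. Let $v'$ be an independent copy of $v$. Then
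$$\mathrm{res}\le2e^{-L}+C\Pr[|u|>\eta],\tag{3}$$
$$\mathrm{res}\le C_L\Big(\mathbb E|u|^J+\big(\mathbb E|v^\top\Sigma^{-1}v'|^J\big)^{1/2}\Big),\tag{4}$$
where $C_L$ may also depend on $L$.

*Proof.* Shifting $z$ by $\Sigma\theta$ shifts the conditional law of $\xi$ by $\tau u$. So
$$G_v(\Sigma\theta+z_0)=\mathbb E[g(\xi+\tau u)\mid\xi v+\xi'=z_0].$$
Jensen's inequality and item 3 give (3).

Let $c_j(u)$ be the orthonormal Hermite coefficients of $g(\xi+\tau u)$. Gaussian integration by parts gives $c_j(u)=\bar g^{(j)}(u)/\sqrt{\tau^jj!}$. By item 2, the entire function $\bar g$ vanishes to order $J$ at zero. So $|c_j(u)|\le C_L|u|^{J-j}$ for $j<J$. Item 3 gives $\sum_jc_j(u)^2\le C$.

Since $|\tau v^\top\Sigma^{-1}v'|\le1$, Mehler's formula gives
$$\mathbb E_z[G_vG_{v'}]=\sum_jc_j(u)c_j(u')\,(\tau v^\top\Sigma^{-1}v')^j\le C_L\big(|uu'|^J+|v^\top\Sigma^{-1}v'|^J\big).$$
Averaging over $v,v'$ bounds $\mathbb E_z(\mathbb E_vG_v)^2$. Together with $\bar g=c_0$, this proves (4). ∎

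### 3.3 Decoding i.i.d. reports

Put $n_1=(1-\gamma)\gamma n$, $n_2=(1-\gamma)(1-2\gamma)n$ and $m=\lfloor(1-16\gamma)n\rfloor$.

> **Algorithm 1: Decoder for the table randomizer**
>
> 1. Take disjoint batches of $\mathrm{Poi}(\gamma n)$ and $\mathrm{Poi}((1-2\gamma)n)$ messages. Discard every $\bot$, and replace each index $j$ by $y_j$.
> 2. From the first batch compute a pilot estimate $q\in\Delta$, as specified later. Put $w_y=a_y/\langle a_y,q\rangle$ and $v_y=w_y-\mathbf 1$.
> 3. For each element of the second batch, with vector $w_i$, draw $(X_i,T_i)\sim\mu$. Let $A=\sum T_iw_iw_i^\top$ and $\Sigma_0=(1+7\gamma)n_2\hat F_q$. Set
> $$z=\frac{\sum X_iw_i+N(0,\Sigma_0-A)}{1+7\gamma},\qquad\Lambda=\frac{n_2\hat F_q}{1+7\gamma}.$$
> 4. Repeat $m$ times. Draw $(y,X,T)$ proportionally to
> $$R_q(y)\,\mu(dX,dT)\,\frac{\varphi_{\Lambda-Tv_yv_y^\top}(z-Xv_y)}{\varphi_\Lambda(z)}.\tag{5}$$
> Output $y$, and update $z\leftarrow z-Xv_y$ and $\Lambda\leftarrow\Lambda-Tv_yv_y^\top$.
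>
> Give an arbitrary output if the messages run out, if $\Sigma_0-A\not\succ0$, or if $\Lambda\not\succeq2\tau\kappa^4kI$ before a draw.

The messages run out with probability $e^{-cn}$. Up to this error, the two batches are independent Poisson processes with intensities $n_i\hat\rho(y)\langle a_y,p\rangle$.

Condition on $q$. Write $F=F_q$ and $u_y=\langle v_y,p\rangle$, so that $R_p(y)=R_q(y)(1+u_y)$. Let $\beta$ be an upper bound, over all $\Sigma\succeq\gamma nF/2$, on both of the following:

- $\mathrm{res}(w_y,0,\Sigma)$, for $y$ drawn proportionally to $\hat\rho(y)\langle a_y,p\rangle$;
- $\mathrm{res}(v_y,p,\Sigma)$, for $y\sim R_q$.

Let $M$ be the measure $R_q(y)e^{u_yX-u_y^2T/2}\mu(dX,dT)$, and let $\bar M$ be its normalization. Let $A'$ be the sum of $Tv_yv_y^\top$ over $m$ independent draws from $\bar M$. Define the overflow probabilities
$$\pi_1=\Pr[A\not\preceq(1+4\gamma)n_2F],\qquad\pi_2=\Pr[A'\not\preceq(1-12\gamma)nF].$$

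**Lemma 3.5.** Suppose that $n\ge C\tau k$, $\beta\le\gamma$, and $(\rho+\hat\rho)\{y:|u_y|>\eta\}\le1/(C\tau k)$. Then the output of steps 3 and 4 is within $Cn\beta+\pi_1+\pi_2$ of $R_p^{\otimes m}$. Moreover,
$$\mathbb EA\preceq(1+3\gamma)n_2F,\qquad\mathbb EA'\preceq(1-13\gamma)nF.$$
The bound on $\mathbb EA$ also holds if the second batch is generated using $\rho$ in place of $\hat\rho$.

*Proof.* Since $\|v_y\|,\|w_y\|\le\kappa^2\sqrt k$, identity (2) applies to every $\Sigma\succeq\gamma nF/2$.

*Step 3.* Let the second batch arrive during the time interval $[0,n_2]$, with $y$ arriving at rate $\hat\rho(y)\langle a_y,p\rangle$. The sum of the $w_i$ then grows at mean rate $\hat F_qp$. Let $s_t$ and $A_t$ be the partial sums of $X_iw_i$ and $T_iw_iw_i^\top$. For a test $h$ with values in $[0,1]$, define
$$\Phi(t,s,A)=\mathbb E\,h\big(s+(n_2-t)\hat F_qp+N(0,\Sigma_0-A)\big).$$
Stop when $A_t\not\preceq(1+4\gamma)n_2F$. Before this time $\Sigma_0-A_t\succeq\gamma nF/2$, and the matrix remains positive definite after one more arrival.

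By (2), an arrival $w$ changes $\Phi$ in expectation by $\langle w,\nabla_s\Phi\rangle$, minus the Gaussian integral of $h$ against $G_w$. Summed over the arrival rates, the first terms cancel $\partial_t\Phi$. So $\Phi(t,s_t,A_t)$ has drift at most $\kappa\beta$ in absolute value.

By Dynkin's formula, the numerator of $z$ is within $\kappa n\beta+\pi_1$ of $N(n_2\hat F_qp,\Sigma_0)$. We may therefore assume $z\sim N(\Lambda p,\Lambda)$. Note that $\Lambda\succeq(1-11\gamma)nF$.

*Step 4.* Suppose that the current state has $z\sim N(\Lambda p,\Lambda)$ and $\Lambda\succeq\gamma nF$. Since $\mathbb E_{R_q}v_y=0$, identity (2) shows that (5) has total mass $1-\mathbb E_yG_{v_y}(z)$. Omitting the normalization therefore changes the joint measure by at most $\beta$ in $L^1$.

The density of $z$ is $\varphi_\Lambda(z)e^{\langle p,z\rangle-p^\top\Lambda p/2}$. Multiplying by (5), and writing $z',\Lambda'$ for the updated state, gives exactly
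$$M(dy,dX,dT)\cdot\varphi_{\Lambda'}(z')\,e^{\langle p,z'\rangle-p^\top\Lambda'p/2}.$$
By (1), the $y$-marginal of $M$ is $R_p(y)-R_q(y)\bar g(u_y)$, which is within $\beta$ of $R_p$ in $L^1$.

So each round is within $C\beta$ of drawing from $\bar M$ and then drawing a fresh $z'\sim N(\Lambda'p,\Lambda')$. In this ideal process $\Lambda\succeq\gamma nF$ holds throughout, except with probability $\pi_2$. Summing the errors over the rounds proves the first claim.

*Expectations.* By item 4 at $u=0$,
$$\mathbb EA\preceq(1+\gamma)n_2\,\mathbb E_{\hat\rho}\frac{(1+u_y)a_ya_y^\top}{\langle a_y,q\rangle}.$$
In the last expectation, the $y$ with $|u_y|\le\eta$ contribute at most $(1+\eta)(1+\gamma)F$. The others contribute at most $\gamma F/10$. The same holds for $\rho$.

Likewise, item 4 and $\mathbb E_{R_q}v_yv_y^\top=F-\mathbf 1\mathbf 1^\top$ give $\int Tv_yv_y^\top dM\preceq(1+\tfrac32\gamma)F$. The mass of $M$ is at least $1-\gamma$, so $\mathbb EA'\preceq(1+3\gamma)mF$. ∎

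The pilot is built from the unbiased estimate $\tilde p=\Gamma^{-1}\sum_ia_i/n_1$. Here the sum runs over the first batch and $\Gamma=\mathbb E_{\hat\rho}a_ya_y^\top\succeq cI$. For a fixed unit vector $f$, the Poisson sum $\langle f,\tilde p\rangle$ has variance at most $C/n$ and terms bounded by $C\sqrt k/n$. Bernstein's inequality gives
$$\Pr\big[|\langle f,\tilde p-p\rangle|>s\big]\le2e^{-cn\min(s^2,\,s/\sqrt k)}.\tag{6}$$

**Lemma 3.6.** If $n\ge2$, $L\ge C\ln n$ and $n\ge CkL^4$, there is a pilot for which Algorithm 1 outputs $R_p^{\otimes m}$ with error $Cne^{-L}$ for all $p$.

*Proof.* Use $J=1$. Choose $q\in\Delta$ to minimize
$$(\rho+\hat\rho)\{y:|\langle a_y,q-\tilde p\rangle|>\eta/(2\kappa)\}.$$
By (6), the value at $p$ has expectation at most $4e^{-c\eta^2n/k}\le e^{-2L}$. So it is at most $e^{-L}$, except with probability $e^{-L}$.

In that case $(\rho+\hat\rho)\{|u_y|>\eta\}\le2e^{-L}$, and (3) gives $\beta\le Ce^{-L}$. To bound the overflows, conjugate by $F^{-1/2}$ and apply (F1) with $b=C\tau k$. For $\pi_1$, first condition on the batch size, which exceeds $1+\gamma/10$ times its mean with probability $e^{-cn}$. We obtain $\pi_1+\pi_2\le Cke^{-cn/(\tau k)}\le Cke^{-L}$. Now apply Lemma 3.5. ∎

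### 3.4 Extension to fixed datasets

Shuffled reports on a fixed dataset need not be close to i.i.d. reports. Nevertheless, a decoder that is accurate enough on all i.i.d. inputs is accurate on every dataset.

**Lemma 3.7.** Let $R$ and $R'$ be any $\varepsilon'$-DP randomizers on $[k]$. Suppose that $\mathrm{TV}(\mathrm{Dec}(R_p'^{\otimes n}),R_p^{\otimes n})\le\delta_0$ for all $p$. Then for every integer $D\ge1$ the compression has error at most $2(6n^2)^D\delta_0+Ce^{-cD}$.

*Proof.* Let $P(q_1,\dots,q_n)$ be the shuffled product of $R_{q_1},\dots,R_{q_n}$, extended multilinearly to $q_i\in\mathbb R^k$. Define $P'$ likewise, and let $\mathcal E=\mathrm{Dec}\circ P'-P$. All three forms are symmetric.

Fix $S=(x_1,\dots,x_n)$ with empirical distribution $p$, and write the point mass at $x_i$ as $p+d_i$. Expand each form on $S$ according to the number $j$ of arguments equal to some $d_i$.

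*Low degrees.* We claim that for all $q_1,\dots,q_j,p'\in\Delta$,
$$\|\mathcal E(q_1,\dots,q_j,p',\dots,p')\|_1\le2\delta_0(2n+1)^j.$$
The case $j=0$ is the hypothesis. For the inductive step, replace $p'$ by $(1-h)p'+hq_{j+1}$. This gives a polynomial in $h\in[0,1]$ of degree at most $n-j$. Its derivative at zero is $n-j$ times the difference between the forms for $j+1$ and $j$. Markov's inequality for polynomials, applied to each bounded test, bounds this derivative by $2(n-j)^2$ times the supremum. The claim follows.

The terms with $j\le D$ therefore have total norm at most
$$2\delta_0\sum_{j\le D}\big(2n(2n+1)\big)^j\le4(6n^2)^D\delta_0.$$

*High degrees.* We follow [HN24] and bound the degree-$j$ part of $P$. The same bound holds for $P'$, and $\mathrm{Dec}$ does not increase $L^1$ norms.

Let $\nu=R_p$ and $\psi_i(y)=\Pr[R(x_i)=y]/\nu(y)-1$, so that $\sum_i\psi_i=0$. Relative to $\nu^{\otimes n}$, the degree-$j$ part has density $\ell_j=\sum_{|I|=j}\Psi_j(y_I)$. Here $\Psi_j$ is the average of $\psi_{i_1}\otimes\dots\otimes\psi_{i_j}$ over distinct indices. The summands are orthogonal, so $\|\ell_j\|_2^2=\binom nj\|\Psi_j\|_2^2$.

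Let $\omega$ be a standard complex Gaussian vector in $L^2(\nu)$. Put $z_i=\langle\psi_i,\omega\rangle$ and $Q=\frac1n\sum|z_i|^2$, and let $\sigma_j$ be the $j$th elementary symmetric polynomial. Then
$$j!\,\|\Psi_j\|_2^2=\mathbb E|\langle\Psi_j,\omega^{\otimes j}\rangle|^2=\tbinom nj^{-2}\,\mathbb E|\sigma_j(z)|^2.$$
Since $\sum z_i=0$, the AM–GM inequality gives $\prod_i|1+tz_i|^2\le(1+|t|^2Q)^n$ for complex $t$. Cauchy's coefficient bound with the best radius, followed by Stirling's formula, gives
$$|\sigma_j(z)|^2\le\frac{n^n}{j^j(n-j)^{n-j}}\,Q^j\le C\sqrt j\,\tbinom nj\,Q^j.$$
Hence $\|\ell_j\|_2^2\le C\sqrt j\,\mathbb EQ^j/j!$.

Put $b=e^{-\varepsilon'}$, and let $\lambda_l$ be the eigenvalues of $\frac1n\sum\psi_i\otimes\psi_i$. Their sum is at most $1/b$. Each $R(x_i)$ dominates $b\nu$, so every function has at least $b$ times its $\nu$-variance under $R(x_i)$. The law of total variance then gives $\lambda_l\le1-b$. Therefore
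$$\frac{(1+b)^j\,\mathbb EQ^j}{j!}\le\mathbb Ee^{(1+b)Q}=\prod_l\big(1-(1+b)\lambda_l\big)^{-1}\le e^{2/b^3}.$$
It follows that $\sum_{j>D}\|\ell_j\|_2\le Ce^{-cD}$. ∎

**Theorem 3.8.** For all $\varepsilon'>\varepsilon>0$ there is $C$ with the following property. For every $\varepsilon$-DP randomizer $R$ on $[k]$ there is an $\varepsilon'$-DP randomizer $R'$ with at most $4\log_2k+C$ bits. For all $\delta\in(0,1)$ and $n\ge2$ with $n\ge Ck(\ln n\cdot\ln(2/\delta))^4$, some decoder makes $R'$ a compression of $R$ with error at most $\delta$.

*Proof.* Let $R'$ be the table randomizer of $R^+$ with $N=\lceil Ck^4\rceil$. Lemmas 3.1 and 3.6 give i.i.d. error $\delta_0\le Cne^{-L}$. Apply Lemma 3.7 with $D=\lceil C\ln(2/\delta)\rceil$ and $L=CD\ln n$. ∎

## 4 Frequency Estimation

Fix $0<\alpha_0<\alpha_1<1$. On input $x$, RAPPOR outputs $k$ independent bits, where bit $x$ has mean $\alpha_1$ and the others have mean $\alpha_0$. It is $\varepsilon$-DP for $e^\varepsilon=\frac{\alpha_1(1-\alpha_0)}{\alpha_0(1-\alpha_1)}$.

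### 4.1 Above the threshold

The centered likelihood vectors of independent RAPPOR reports are nearly orthogonal, so their residuals cancel in (4). This allows a constant $L$ and removes the logarithmic factors from the number of users.

**Lemma 4.1.** Fix $\varepsilon'>\varepsilon$ and $\delta>0$. For $n\ge Ck$, RAPPOR has an $\varepsilon'$-DP compression with $C\log n$ bits and error at most $\delta$.

*Proof.* Take a constant $D$ for which the second term in Lemma 3.7 is at most $\delta/2$. Let $J=10D+20$, and let $L$ be a constant admissible in Lemma 3.3. By Lemmas 3.1 and 3.7, it suffices to obtain i.i.d. error $Cn^{1-J/5}$ for $R^+$.

*The table.* Take $N=n^{4J}$. We require two properties in addition to Lemma 3.2.

(a) $\mathbb E_{\hat\rho}\langle a_y-\mathbf 1,f\rangle^J\le C\|f\|^J$ for all $f$.

This holds under $\rho$ by subgaussianity. With high probability all entries of $\mathbb E_{\hat\rho}(a_y-\mathbf 1)^{\otimes J}$ are within $N^{-1/4}\le k^{-J/2}$ of their means, which transfers the bound to $\hat\rho$.

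(b) For all $p,q\in\Delta_N$, $\pi_1$ exceeds by at most $N^{-1/4}$ its value when the batch is generated using $\rho$.

Averaged over the table, the batch is a union of $N$ independent pieces. Each is within $C(n/N)^2$ of a Poisson process with $1/N$ of the intensity for $\rho$. So the mean of $\pi_1$ is within $Cn^2/N$ of its value for $\rho$. One table entry changes $\pi_1$ by at most $Cn/N$. McDiarmid's inequality gives failure probability $e^{-c\sqrt N/n^2}$, which permits a union bound over $\Delta_N^2$.

*The pilot.* We may assume $p\in\Delta_N$, at an additional error of $Cnk/N$. Let $q\in\Delta_N$ be closest to $\tilde p$ in $\ell_\infty$. By (6), $\|p-q\|_\infty\le2n^{-2/5}$ except with probability $2ke^{-cn^{1/10}}$. Since $\|p-q\|_1\le2$, we then have $\|p-q\|_2\le2n^{-1/5}$.

Now $u_y=\langle a_y-\mathbf 1,p-q\rangle/\langle a_y,q\rangle$, so $\mathbb E|u_y|^J\le Cn^{-J/5}$ under both $\rho$ and $\hat\rho$. Markov's inequality gives the condition on $u_y$ in Lemma 3.5.

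*The residuals.* Both $v_y$ and $w_y$ are combinations of $a_y-\mathbf 1$ and $\mathbf 1$ with bounded coefficients. Also $\|F^{-1/2}\|\le\kappa$ and $\|F^{-1/2}\mathbf 1\|\le\kappa$. So for either choice of $v$ in the definition of $\beta$,
$$\mathbb E\langle F^{-1/2}v,f\rangle^J\le C\|f\|^J.$$
Apply this to $f=F^{1/2}\Sigma^{-1}v'$, whose norm is at most $C\sqrt k/n\le C/\sqrt n$. Then (4) gives $\beta\le Cn^{-J/5}$.

*The overflows.* The vectors $\sqrt T F^{-1/2}v_y$ and $\sqrt T F^{-1/2}w_y$ are $C$-subgaussian whenever the law of $y$ is at most $C\rho$. This covers $\bar M$ and the batch generated using $\rho$. For $n\ge Ck$, (F2) bounds both overflow probabilities by $Ce^{-cn}$, after conditioning on the batch size as before. By (b), $\pi_1+\pi_2\le Ce^{-cn}+n^{-J}$. Lemma 3.5 completes the proof. ∎

### 4.2 Below the threshold

We prove the lower bound for $\mathsf{Sign}_\alpha$. Fix $\alpha,\delta\in(0,1)$ and $\varepsilon'>0$. In this subsection $\kappa=e^{\varepsilon'}$, and the letters $m,\eta,A,M$ have new meanings.

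Let $(R',\mathrm{Dec})$ be an $\varepsilon'$-DP compression with $\ell\le ck$ bits, and let $\ln^3k\le n\le ck$. We choose a large $H$ in terms of $\alpha,\delta$. We then choose a large $j_0$ and a small $\eta$ in terms of $H,\kappa$. Finally we take $c$ small and $k$ large.

We first restrict to inputs on which the messages have no dominant direction, using a standard energy increment argument. Let $\rho$ be the law of $R'(1)$, and let $a(z)\in L^2(\rho)$ be the density of $R'(z)$.

**Lemma 4.2.** There is $B\subseteq[k]$ with $|B|\ge c_0(\eta,\kappa)\,k$ such that $\mathrm{Var}_{z\sim B}\langle a(z),f\rangle\le\eta$ for every unit $f\in L^2(\rho)$.

*Proof.* Start with $B=[k]$. If some $f$ violates the bound, let $\xi$ be the centered version of $\langle a(z),f\rangle$. Since $|\xi|\le2\kappa$, we have $\mathbb E|\xi|\ge\eta/(2\kappa)$.

Split $B$ by the sign of $\xi$. Each part contains at least an $\eta/(8\kappa^2)$ fraction of $B$. The squared norm of the mean of $a(z)$ increases by at least $(\mathbb E|\xi|)^2$ on average over the parts. Pass to a part that achieves this increase. The squared norm never exceeds $\kappa^2$, so the process stops within $4\kappa^4/\eta^2$ steps. ∎

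**The hard distribution.** Let $m=\lfloor\sqrt n/H\rfloor$ and $t=1/m$, so that $H^2\le nt^2\le2H^2$. Draw $x_1,\dots,x_m$ independently and uniformly from $B$. The users' inputs are i.i.d. from the empirical distribution of $x=(x_1,\dots,x_m)$.

**The test.** Arrange the $n$ genuine or decoded reports as rows, keep the columns in $B$, and subtract $\alpha t$ from every entry. Call the resulting matrix $Z$, with columns $Z_z$. Define
$$W(z,z')=\frac{\langle Z_z,Z_{z'}\rangle}{m\sqrt n}\quad(z\ne z'),\qquad W(z,z)=0.$$
For $x$ or any subtuple of it, let $W_x$ be the matrix with entries $W_{ab}=W(x_a,x_b)$. Let $U(x)$ be the sum of its entries, and let
$$V(x)=\max\Big\{\sqrt m\,\|W_x\|,\ \max_{z\in B}\sum_b|W(z,x_b)|\Big\}.$$
Genuine reports make $U(x)$ very negative. A bound on its mean under decoding would not be enough, since a decoder could compensate with rare large values. We therefore truncate it, in such a way that the weight of a pair does not depend on that pair.

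Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Let $c_1$ be the absolute constant from Lemma 4.4, and let $x_{-ab}$ omit entries $a$ and $b$. Define
$$\Psi=\sum_{a\ne b}W_{ab}\,\omega_{ab},\qquad\omega_{ab}=\phi\big(U(x_{-ab})\big)\,\phi\big(V(x_{-ab})-c_1\big).$$

**Lemma 4.3.** If $|W|\le1$ everywhere, then $\Psi\le C_0$ for every $x$, where $C_0>0$ is an absolute constant.

*Proof.* We may assume that some $\omega_{ab}$ is nonzero. Then every row of $W_x$ has $\ell_1$ norm at most $c_1+3$.

There is a probability vector $\pi$ on $[m]$ such that for all $a\ne b$,
$$(1-3\pi_a-3\pi_b)V(x)\le V(x_{-ab})\le V(x).$$
If the first term attains the maximum in $V(x)$, let $\pi$ consist of the squared entries of an extreme eigenvector, and evaluate the quadratic form on that vector with entries $a,b$ removed. Otherwise take $\pi_b\propto|W(z,x_b)|$ for the maximizing $z$.

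It follows that $\phi(V(x_{-ab})-c_1)$ and $\phi(V(x)-c_1)$ differ by $O(\pi_a+\pi_b)$. This is trivial when $\pi_a+\pi_b\ge1/6$. Otherwise both vanish unless $V(x)\le2c_1+2$, in which case we use that $\phi$ is Lipschitz. By the bound on rows, replacing the first factor by the second changes $\Psi$ by $O(1)$.

It remains to bound $\sum W_{ab}\,\phi(U(x_{-ab}))$ when $V(x)\le c_1+1$. Let $r=W_x\mathbf 1$ and $U=U(x)$. Both $\|r\|_2$ and $\|W_x\|_F$ are $O(1)$. Since $U(x_{-ab})=U-2r_a-2r_b+2W_{ab}$,
$$\phi(U(x_{-ab}))=\phi(U)+h_a+h_b+O(|r_ar_b|+|W_{ab}|),$$
where $h_a=\phi(U-2r_a)-\phi(U)=O(|r_a|)$. The sum is therefore
$$U\phi(U)+2\sum_ar_ah_a+O\Big(\sum_{a,b}|W_{ab}|\,r_a^2+\|W_x\|_F^2\Big).$$
The first term is at most 1, and the others are $O(1)$. ∎

The test also checks that $Z$ is not aligned with the messages. For $x'\in B^{m-2}$, let $\nu$ be the average of the laws of $R'$ on the entries of $x'$. For a message $M$ in its support and $z\in B$, define
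$$\psi_M(z)=\frac{\Pr[R'(z)=M]}{\nu(M)}-1,\qquad d_M(z)=\frac{\psi_M(z)}{2\kappa(1+t\psi_M(z))}\in[-1,1].$$
Let $\mathcal D$ consist of the pointwise products of at most $2j_0$ vectors $d_M$ with a common $x'$, including the empty product. Then $|\mathcal D|\le k^m(2^\ell+1)^{2j_0}$. This is the only place where the message length enters.

Let $\mathcal G$ be the event, depending only on $Z$, that $|W|\le1$ everywhere and
$$\|Z\,\mathrm{diag}(d)\,Z^\top\|\le|B|\big(3H^2\,|\mathbb E_{z\sim B}\,d(z)|+\eta\big)\quad\text{for all }d\in\mathcal D.\tag{7}$$

**Lemma 4.4.** There is an absolute constant $c_1$ such that, for genuine reports, $\mathcal G$ holds and $\Psi\le-\alpha^2H/4$ with probability at least $1-\delta/2$.

*Proof.* The $x_a$ are distinct except with probability $m^2/|B|\le\delta/8$. Condition on distinct values. The reports are then i.i.d., with density at most 2 relative to uniform signs. A row of $Z$, restricted to $x$, has mean zero and second moment $I-\alpha^2t^2\mathbf 1\mathbf 1^\top$. The product of any two different entries of a row has mean at most $t^2$ in absolute value.

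*The event $\mathcal G$.* By Hoeffding's inequality, $|W|\le1$ fails with probability at most $2k^2e^{-\Omega(m^2)}=o(1)$.

Under uniform signs, the columns of $Z$ are independent and $O(H)$-subgaussian, with a common second moment of norm at most $3H^2$. Apply (F2) to the columns, and pay a factor $2^n$ for the change of measure. Then (7) fails with probability at most
$$2\cdot18^n\,|\mathcal D|\,e^{-\Omega(\eta^2|B|/H^4)}.$$
This is $o(1)$ for small $c$, because $k^m\le e^n$ and $n,\ell\le ck$.

*The value of $V$.* Applying (F2) to the rows restricted to $x$ shows that the Gram matrix of these $m$ columns is within $O(\sqrt{nm}+nt)=O(\sqrt{nm})$ of $nI$, with probability $1-o(1)$. Thus $\sqrt m\,\|W_x\|=O(1)$.

For fixed $z$ and signs $s_b$, the sum $\sum_bs_bW(z,x_b)$ has mean $o(1)$. After centering it has subgaussian norm $O(m^{-1/2})$. A union bound over the $k2^m\le e^{2m}$ choices gives $V(x)\le c_1$ with probability $1-o(1)$, for an absolute $c_1$.

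*The value of $U$.* We have $\mathbb EU(x)=-\alpha^2(1-t)\sqrt n/m\le-\alpha^2H/2$. Each row contributes a term with second moment $O(m^2)$ to $m\sqrt n\,U(x)$, so $\mathrm{Var}\,U(x)=O(1)$. For large $H$, Chebyshev's inequality gives $U(x)\le-\alpha^2H/4$ except with probability $\delta/8$.

On these events $V(x_{-ab})\le c_1$ and $U(x_{-ab})\le U(x)+4c_1\le0$. So all weights equal 1, and $\Psi=U(x)$. ∎

**Lemma 4.5.** For decoded reports, $\mathbb E[1_{\mathcal G}\Psi]\ge-1$.

*Proof.* Fix $a\ne b$. It suffices to prove
$$\mathbb E\big[1_{\mathcal G}\,\omega_{ab}\,\langle Z_{x_a},Z_{x_b}\rangle\big]\ge-\tfrac12.\tag{8}$$
Indeed, the event $x_a=x_b$ contributes at most $4n/|B|\le1/2$ to this expectation. So (8) implies $\mathbb E[1_{\mathcal G}\Psi]\ge-m^2/(m\sqrt n)\ge-1$.

Define $\nu,\psi,d$ using $x'=x_{-ab}$. Let $\mathbb E_0$ denote expectation when $x'$ is uniform, the messages $M_1,\dots,M_n$ are i.i.d. from $\nu$, and $Z$ is decoded from them. Write $\psi_i=\psi_{M_i}$, $A=\prod_i(1+t\psi_i)$ and $d_I=\prod_{i\in I}d_{M_i}$, all viewed as vectors indexed by $B$.

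Given $(x_a,x_b)=(z,z')$, the likelihood ratio of the actual messages relative to $\nu^{\otimes n}$ is
$$\prod_i\big(1+t\psi_i(z)+t\psi_i(z')\big)=\sum_{I\subseteq[n]}(-4\kappa^2t^2)^{|I|}\,(Ad_I)(z)\,(Ad_I)(z').$$
The factor $1_{\mathcal G}\omega_{ab}$ depends only on $Z$ and $x'$. Averaging over $z,z'$, the left side of (8) equals
$$\mathbb E_0\Big[1_{\mathcal G}\,\omega_{ab}\sum_I(-4\kappa^2t^2)^{|I|}\frac{\|Z(Ad_I)\|^2}{|B|^2}\Big].$$
The term $I=\emptyset$ is nonnegative. So this expression is at least
$$-\sum_{j\ge1}\frac{(8\kappa^2H^2)^j}{j!}\,b_j,\qquad b_j=\mathbb E_0\Big[1_{\mathcal G}\,\mathbb E_{|I|=j}\frac{\|Z(Ad_I)\|^2}{|B|^2}\Big].\tag{9}$$

In the rest of the proof $C$ depends only on $\kappa$ and $H$. Since $\psi_i(z)$ is centered and bounded by $\kappa$, we have $\mathbb E_0A(z)^4\le(1+11\kappa^4t^2)^n\le C$. The empty product in (7) gives $\|Z\|^2\le4H^2|B|$. Hence $b_j\le C$ for every $j$.

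For $j\le j_0$ we need a smaller bound. Let $D_I=\mathrm{diag}(d_I)$, and stack the matrices $ZD_I$. The norm of a block matrix is at most the Euclidean norm of its block norms. Applying this to the Gram matrix of the stack gives
$$\mathbb E_I\|ZD_IA\|^2\le\|A\|^2\big(\mathbb E_{I,I'}\|ZD_ID_{I'}Z^\top\|^2\big)^{1/2}.$$
By (7) and Cauchy–Schwarz,
$$b_j\le C\eta+C\big(\mathbb E_0\mathbb E_{I,I'}(\mathbb E_z\,d_I(z)d_{I'}(z))^2\big)^{1/2}.$$
The sets $I,I'$ intersect with probability at most $j^2/n$. If they are disjoint, the expected square given $x'$ is
$$\mathbb E_{z,z'}K(z,z')^{2j}\le\mathbb E_{z,z'}K(z,z')^2,\qquad\text{where }K(z,z')=\mathbb E_{M\sim\nu}\,d_M(z)d_M(z').$$

Let $\mathcal C=\mathbb E_z\,\psi(z)\otimes\psi(z)$, an operator on $L^2(\nu)$ with trace at most $\kappa^2$. Since $d=\psi/(2\kappa)+O(t)$,
$$\mathbb E_{z,z'}K^2\le\mathrm{tr}\,\mathcal C^2+Ct\le\kappa^2\|\mathcal C\|+Ct.$$
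Let $\bar a$ and $a'$ be the averages of $a(z)$ over $B$ and over $x'$. A unit $f\in L^2(\nu)$ has $\|f\|_\rho^2\le\kappa$ and $\langle\psi(z),f\rangle_\nu=\langle a(z)-a',f\rangle_\rho$. Lemma 4.2 therefore gives $\|\mathcal C\|\le\kappa(\eta+\|\bar a-a'\|_\rho^2)$. Finally, $\mathbb E\|\bar a-a'\|_\rho^2\le\kappa^2/(m-2)$.

Thus $b_j\le C\sqrt\eta$ for $j\le j_0$ and large $k$. Choose $j_0$ so that the terms $j>j_0$ in (9) total at most $1/4$. Choose $\eta$ so that the other terms total at most $1/4$. This proves (8). ∎

**Lemma 4.6.** For all $\alpha,\delta\in(0,1)$ and $\varepsilon'>0$ there is $c>0$ such that, for large $k$ and $\ln^3k\le n\le ck$, every $\varepsilon'$-DP compression of $\mathsf{Sign}_\alpha$ with at most $ck$ bits has error at least $1-\delta$.

*Proof.* By Lemma 4.3, $C_0-1_{\mathcal G}\Psi$ is nonnegative. By Lemma 4.5, its mean for decoded reports is at most $C_0+1$. So the event in Lemma 4.4 has probability at most $4(C_0+1)/(\alpha^2H)\le\delta/2$ for decoded reports.

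Hence for some $x$ the two output distributions are at distance at least $1-\delta$. Both are mixtures over datasets with the same weights, so some dataset attains this distance. ∎

### 4.3 The threshold and one-way functions

**Theorem 4.7.** Fix RAPPOR with privacy parameter $\varepsilon$, and fix $\varepsilon'>\varepsilon$ and $\delta\in(0,1)$. There are $c,C>0$ such that for all $k\ge C$:

1. If $\ln^3k\le n\le ck$, every $\varepsilon'$-DP compression with at most $ck$ bits has error at least $1-\delta$.
2. If $n\ge Ck$, some $\varepsilon'$-DP compression with at most $C\log k$ bits has error at most $\delta$.

*Proof.* Replace each bit $b$ of a RAPPOR report by an independent sign with mean $b-\alpha_0$. The result is a report of $\mathsf{Sign}_{\alpha_1-\alpha_0}$, so Lemma 4.6 gives part 1. For part 2, use Lemma 4.1 when $n\le k^2$ and Theorem 3.8 when $n>k^2$. ∎

In the next statement, "efficient" means computable by circuits of size polynomial in $k$. One-way functions are also taken in the non-uniform sense.

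**Corollary 4.8.** Fix dyadic $\alpha_0,\alpha_1$ and $\varepsilon'>\varepsilon$, and let $\ln^3k\le n(k)=o(k)$. The following are equivalent.

1. One-way functions exist.
2. RAPPOR has an efficient $\varepsilon'$-DP compression with $o(k)$ bits whose output, on every sequence of datasets, is computationally indistinguishable from the shuffled RAPPOR reports.

*Proof.* One-way functions give a pseudo-random generator with seed length $\lceil\sqrt k\rceil$ and any polynomial output length [HILL99]. The replacement-DP construction of [FT21, Section 3] then sends one seed, with negligible loss in privacy and an indistinguishable decoded report. A hybrid argument over the users gives statement 2.

Conversely, Theorem 4.7 gives, for every large $k$, a dataset on which the two outputs have statistical distance at least $1/2$. With this dataset as advice, both outputs are efficiently samplable. Goldreich [Gol90] showed that two efficiently samplable ensembles that are statistically far and computationally indistinguishable yield a pseudo-random generator, and hence a one-way function. ∎

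## 5 Mean Estimation

Fix $0<Q\le1/2$ and $Q<P<1$. Given a unit vector $x\in\mathbb R^d$, PrivUnit [BDFKR18] considers the spherical cap of measure $Q$ centered at $x$. It outputs a uniform point of the cap with probability $P$, and a uniform point of the complement otherwise, up to a fixed scaling. The case $Q=1/2$ is the hemisphere randomizer of [DJW18]. Definition 2.1 extends to this input domain without change.

**Corollary 5.1.** Fix $P,Q$, $\varepsilon'>0$ and $\delta\in(0,1)$. There is $c>0$ such that, for large $d$ and $\ln^3d\le n\le cd$, every $\varepsilon'$-DP compression of PrivUnit with at most $cd$ bits has error at least $1-\delta$.

*Proof.* Restrict the inputs to the $d$ standard basis vectors, and keep only the signs of the output coordinates. The output is a mixture of the uniform distribution on the cap, with weight $\alpha=(P-Q)/(1-Q)$, and the uniform distribution on the sphere. On the cap around the $j$th basis vector, sign $j$ is positive and the other signs are independent and uniform. So the signs are a report of $\mathsf{Sign}_\alpha$, and Lemma 4.6 applies. ∎
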